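\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$\par}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Replica Symmetry of Convergent Parallel Interference Cancellers with a Dithered Start, and the Soft-PIC Threshold at Low and High Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-run behavior of parallel interference cancellation (PIC) on the randomly spread, synchronous CDMA channel with binary inputs and positive Gaussian noise. The large-system limit is taken before the number of stages grows. Generating functional analysis has described the stationary estimate only under unproved assumptions on its memory, and has tied the loss of stationarity to the Almeida--Thouless (AT) line. We allow any bounded, nondecreasing, nonconstant transfer function and add an arbitrarily small random dither to the initial estimate. We prove that whenever the estimates converge in mean square, the memory of every fixed stage vanishes and the limit solves the replica-symmetric equations. The limit lies strictly inside the AT-stable region. If the transfer function has a bounded continuous derivative, the limit also satisfies an explicit stability condition for perturbations of period two.

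For the dithered soft-PIC with transfer function $\tanh(u/\sigma^2)$ and a fixed noise level, we then locate the threshold of convergence at both ends of the range of the load $\beta$. It is $\sigma^2=(3.03\ldots+o(1))\beta p$ as $\beta\to0$, where $p$ is the density of the single-user channel output at zero, and $\sigma^2=\beta+2\sqrt\beta+O(1)$ as $\beta\to\infty$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks when a nonlinear parallel interference canceller (PIC) converges, and to what. The PIC is a basic iterative detector for code-division multiple access (CDMA). At each stage, every user subtracts the interference predicted from the other users' tentative decisions and passes the remainder through a transfer function \cite{VA,DSR}. The linear canceller is well understood. Grant and Schlegel have shown that with random spreading it converges for loads below $(\sqrt2-1)^2$ \cite{GS}, and Brown et al.\ have analyzed its error performance \cite{Brown}.

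The nonlinear case is harder, because each user's past decisions return to that user through the others. Mimura and Okada have treated this Onsager reaction by the generating functional analysis (GFA) and obtained an effective single-user process \cite{MO}. To extract its stationary estimate, they assumed time-translation invariance, a finite integrated response, weak long-term memory, and commutativity of the correlation and response matrices. These assumptions lead to the replica-symmetric equations of naive mean-field theory \cite{BSY}. They further proposed the Almeida--Thouless (AT) condition \cite{AT} as the point where weak long-term memory breaks down, and associated that breakdown with the oscillation seen in their simulations.

The single-user process has since been made rigorous over a fixed number of stages by Celentano, Cheng and Montanari \cite{CCM}, Gerbelot et al.\ \cite{Gerbelot} and Han \cite{Han}. Dandi et al.\ have done the same for Ising dynamics \cite{Dandi}. Results on long times have needed further hypotheses. Celentano et al.\ derive fixed-point equations under exponential convergence, and leave open when replica-symmetric solutions govern the long-time behavior. Fan et al.\ treat Langevin dynamics under a log-Sobolev inequality \cite{Fan}. Bosch treats gradient descent under local strong convexity \cite{Bosch}. For PIC at load $\beta$, the classical contraction argument gives convergence only when the slope of the transfer function stays below $1/(\beta+2\sqrt\beta)$.

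In this paper the initial estimate carries an arbitrarily small random dither, and the channel noise is positive. We obtain the following results in the large-system limit.
\begin{itemize}
\item The long-term memory is bounded by the amplitude of the stage-to-stage oscillation (Theorem~\ref{th:memory}). Weak long-term memory therefore holds whenever the oscillation dies out.
\item If a canceller with a bounded monotone transfer function converges, its limit is replica symmetric (Theorem~\ref{th:RS}). No convexity, smoothness or rate of convergence is assumed.
\item A convergent canceller never reaches the AT line. For smooth transfer functions we give a necessary stability condition at period two (Theorem~\ref{th:stab}).
\item For soft-PIC we prove matching conditions for convergence and nonconvergence as $\beta\to0$ and as $\beta\to\infty$ (Theorem~\ref{th:threshold}). At low load, convergence persists up to slopes of order $\beta^{-1}$, whereas the contraction argument stops at order $\beta^{-1/2}$.
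\end{itemize}

The main observation is that the single-user process becomes a monotone system when the sign of every second stage is reversed. Distinguishing even and odd times is familiar from the parallel dynamics of spin glasses \cite{GDM}. Here it allows us to apply Pitt's correlation inequality \cite{Pitt}. The proof of convergence combines the Lyapunov function of Marcus and Westervelt \cite{MW} with a rearrangement argument in the spirit of Talenti \cite{Talenti}.

Sections~\ref{sec:model} and~\ref{sec:alg} define the channel and the detectors, and Section~\ref{sec:su} recalls the single-user process. Section~\ref{sec:memory} bounds the memory. Section~\ref{sec:stat} treats stationary estimates and their stability, and Section~\ref{sec:thr} treats the threshold. Section~\ref{sec:concl} concludes. Three longer derivations are placed in the appendices.

\section{System Model and Notations}\label{sec:model}

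The $K$-user channel with spreading factor $N$ is
\begin{equation}
\bm y=\bm S\bm b+\sigma_0\bm n,\qquad \sigma_0>0 .
\end{equation}
The entries of $\bm S\in\R^{N\times K}$ are uniform on $\{\pm N^{-1/2}\}$, those of $\bm b$ are uniform on $\{\pm1\}$, and those of $\bm n$ are standard Gaussian. All are independent. We put $\bm h=\bm S^\top\bm y$ and $\bm W=\bm S^\top\bm S$. In the large-system limit, $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$.

Bold letters refer to the finite system and plain letters to the single-user process. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a matrix $M$ indexed by stages, $|M|$ is the matrix of absolute values of its entries, and $(Mx)^t=\sum_sM_{ts}x^s$. The all-one column vector is $\one$, and $\mathcal Q$ is the standard Gaussian tail function.

\section{Detection Algorithms}\label{sec:alg}

\begin{definition}\label{def:pic}
(PIC) Let $f:\R\to\R$ be bounded, nondecreasing and nonconstant, and let $0\le\varepsilon\le1$. The canceller is
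\begin{equation}
\bm u^t=\bm h-(\bm W-\bm I)\bm x^t,\qquad x_k^{t+1}=f(u_k^t),\qquad x_k^0=\varepsilon\xi_k ,
\end{equation}
where the $\xi_k$ are uniform signs, independent of each other and of the channel. The choice $f(u)=\tanh(u/\sigma^2)$ is soft-PIC with control parameter $\sigma^2>0$. \qed
\end{definition}

The detector of \cite{MO} has $\varepsilon=0$, and its stage $-1$ is our stage $0$. We call the start \emph{dithered} if $\varepsilon>0$.

\begin{definition}\label{def:conv}
(Convergence) The canceller converges if
\begin{equation}
\lim_{s,t\to\infty}\ \lim_{K\to\infty}\ \frac1K\sum_{k=1}^K(x_k^t-x_k^s)^2=0 ,
\end{equation}
where the inner limit is in probability. \qed
\end{definition}

\section{Effective Single-User Process}\label{sec:su}

\subsection{Definition and Validity}

\begin{definition}\label{def:su}
(Single-user process \cite{MO}) Let $b,\xi$ be uniform signs, $Z$ a standard Gaussian variable, and $(\zeta^t)$ a centered Gaussian process, all independent. Put $x^0=\varepsilon\xi$, $e^t=x^t-b$, and
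\begin{gather}
x^{t+1}=f(u^t),\qquad u^t=b+v^t+(\Gamma e)^t,\qquad v=H(\sigma_0Z\one+\zeta),\label{eq:su}\\
\E[\zeta^t\zeta^s]=\beta\E[e^te^s],\qquad H=(I+\beta G)^{-1},\qquad \Gamma=I-H=\beta GH .
\end{gather}
The response $G_{ts}$ is the derivative of $\E x^t$ with respect to a deterministic shift of $v^s$, with $\Gamma$ held fixed. It vanishes for $s\ge t$. \qed
\end{definition}

The definition is recursive in $t$ and does not require $f$ to be smooth. Indeed, suppose that $e^0,\dots,e^t$ are linearly independent, which is true for $t=0$. Then $(v^0,\dots,v^t)$ has a nondegenerate Gaussian density, so $G_{t+1,s}$ exists. Moreover $x^{t+1}$ has positive conditional variance given $(b,\xi,v^0,\dots,v^{t-1})$, and these variables determine $e^0,\dots,e^t$. Hence $e^0,\dots,e^{t+1}$ are linearly independent.

\begin{lemma}\label{lem:dmft}
For every fixed $T$, the empirical distribution of $(b_k,(x_k^t,u_k^t)_{t\le T})$ converges weakly, in probability, to the law of $(b,(x^t,u^t)_{t\le T})$. \qed
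\end{lemma}

For smooth $f$ with bounded derivatives, this is the state evolution of first-order methods with sub-Gaussian matrices \cite{CCM}, \cite[Sec.~3]{Han}. Appendix~\ref{app:dmft} extends it to all $f$ in Definition~\ref{def:pic}. Thus the canceller converges if and only if $x^t$ converges in $L^2$.

\subsection{Gaussian Identities}

Let $P$ be the orthogonal projection onto the closed span of $Z,\zeta^0,\zeta^1,\dots$. Gaussian integration by parts gives $Px^t=(Gv)^t$. Therefore
\begin{equation}\label{eq:stein}
v^t=\sigma_0Z+\zeta^t-\beta Px^t,\qquad \E[(\Gamma e)^te^s]=\E[x^t\zeta^s].
\end{equation}
Extend $e^t\mapsto\zeta^t$ to a linear map $d\mapsto\zeta(d)$, so that $\|\zeta(d)\|=\sqrt\beta\|d\|$. Let $d=x^t-x^s$, and let $d'$ be in the span of the $e^r$. Then \eqref{eq:su} and \eqref{eq:stein} give
\begin{equation}\label{eq:J}
\E[d'(u^t-u^s)]=J(d,d'):=\E[d'\zeta(d)]+\E[d\,\zeta(d')]-\beta\E[Pd\,Pd'] .
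\end{equation}
For $d'=(\Gamma e)^t-(\Gamma e)^s$, \eqref{eq:stein} gives $\|d'\|^2=\E[d\,\zeta(d')]$, and so $\|d'\|\le\sqrt\beta\|d\|$. Consequently
\begin{equation}\label{eq:lip}
\|u^t-u^s\|\le(\beta+2\sqrt\beta)\|x^t-x^s\| .
\end{equation}
In particular, soft-PIC converges whenever $\sigma^2>\beta+2\sqrt\beta$.

\section{Memory and Oscillation}\label{sec:memory}

\subsection{Sign Structure}

Put $\tilde x^t=(-1)^tx^t$ and $\tilde v^t=(-1)^{t+1}v^t$.

\begin{lemma}\label{lem:sign}
For fixed $b$, each $\tilde x^t$ is a nondecreasing function of $\xi,\tilde v^0,\dots,\tilde v^{t-1}$. Furthermore,
\[
G_{ts}=(-1)^{t-s-1}|G_{ts}|,\qquad H_{ts}=(-1)^{t-s}|H_{ts}|,\qquad |H|=(I-\beta|G|)^{-1}.
\]
\qed
\end{lemma}

\begin{IEEEproof}
Suppose that $\tilde x^0,\dots,\tilde x^t$ are monotone as stated. This gives the signs of $G$ in rows up to $t$. The statements about $H=\sum_n(-\beta G)^n$ in those rows follow. Then
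\[
(-1)^{t+1}u^t=(-1)^{t+1}(H\one)_t\,b+\tilde v^t+\sum_{s<t}|H_{ts}|\,\tilde x^s ,
\]
and $\tilde x^{t+1}$ is a nondecreasing function of the left-hand side.
\end{IEEEproof}

If $f$ has a bounded continuous derivative, it follows that $\rho_{ts}=|\partial x^t/\partial v^s|$ satisfies
\begin{equation}\label{eq:rho}
\rho_{t+1,s}=f'(u^t)\Bigl(\delta_{ts}+\sum_{r<t}|H_{tr}|\rho_{rs}\Bigr),\qquad |G_{ts}|=\E\rho_{ts}.
\end{equation}

\subsection{Dependence on the Start}

Let $\varepsilon>0$. We separate the part of the effective noise that is caused by the dither. Heuristically, this compares two runs that share the channel and have independent dithers.

Realize $\zeta$ as $\zeta_c+\zeta_i$, a sum of independent centered Gaussian processes. Put $\cC=\sigma(b,Z,\zeta_c)$ and
\[
m^t=\E[x^t|\cC],\qquad V_{ts}=\E[(x^t-m^t)(x^s-m^s)],
\]
and prescribe
\[
\E[\zeta_c^t\zeta_c^s]=\beta\E[(m^t-b)(m^s-b)],\qquad \E[\zeta_i^t\zeta_i^s]=\beta V_{ts}.
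\]
The two covariances add up to that of $\zeta$. The construction is again recursive, since $x^t$ and $m^t$ involve only Gaussian variables of earlier stages.

We have $V_{00}=\varepsilon^2>0$. The argument after Definition~\ref{def:su}, applied conditionally on $\cC$, shows that every leading block of $V$ is nonsingular. Hence $m^t$ is a Gaussian convolution, and is a smooth function of $v_c=H(\sigma_0Z\one+\zeta_c)$ with bounded derivatives. Define the conditional response $A_{ts}=\partial m^t/\partial v_c^s$. It has the sign $(-1)^{t-s-1}$, and $\E A=G$.

\begin{lemma}\label{lem:key}
Let $\varepsilon>0$. Then $V_{ts}=(-1)^{t-s}|V_{ts}|$ and $V_{tt}\le\|x^{t+1}-x^t\|^2$. For every finitely supported row vector $w\ge0$,
\begin{equation}\label{eq:key}
\beta\,\E\bigl[(w|A||H|)\,|V|\,(w|A||H|)^\top\bigr]\le w|V|w^\top .
\end{equation}
\qed
\end{lemma}

\begin{IEEEproof}
Pitt's theorem \cite{Pitt} states that bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Suppose that $V$ has the stated signs up to stage $t$. Given $\cC$, the vector $(\tilde v^0,\dots,\tilde v^t)$ is Gaussian with covariance $\beta|H||V||H|^\top$, whose entries are nonnegative. Write $\xi$ as the sign of a further independent Gaussian variable. Lemma~\ref{lem:sign} and Pitt's theorem give $\operatorname{Cov}(\tilde x^{t+1},\tilde x^s|\cC)\ge0$ for $s\le t+1$. This proves the signs by induction.

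Since $V_{t,t+1}\le0$,
\[
V_{tt}\le V_{tt}+V_{t+1,t+1}-2V_{t,t+1}=\E\operatorname{Var}(x^{t+1}-x^t|\cC)\le\|x^{t+1}-x^t\|^2 .
\]

Finally, condition on $\cC$ and project $\sum_tw_t\tilde x^t$ onto the span of $\zeta_i$. By integration by parts, the projection is $\sum_s(w|A||H|)_s(-1)^{s+1}\zeta_i^s$. Its conditional variance is at most that of $\sum_tw_t\tilde x^t$. Taking expectations gives \eqref{eq:key}.
\end{IEEEproof}

\subsection{Weak Long-Term Memory}

\begin{theorem}\label{th:memory}
Let $\varepsilon>0$. At every stage $t$,
\begin{equation}\label{eq:memory}
\beta\sum_{s<t}V_{ss}G_{ts}^2\le\|x^{t+1}-x^t\|^2,\qquad\text{where all }V_{ss}>0 .
\end{equation}
If $\|x^{t+1}-x^t\|\to0$, then $G_{ts}\to0$ as $t\to\infty$ for every fixed $s$, and $\liminf_t\sum_s|G_{ts}|\le\beta^{-1/2}$. \qed
\end{theorem}

\begin{IEEEproof}
All terms on the left of \eqref{eq:key} are nonnegative, and $|H|\ge I$ entrywise. Thus
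\begin{equation}\label{eq:diag}
\beta\sum_sV_{ss}\,\|(w|A|)_s\|^2\le w|V|w^\top .
\end{equation}
Let $w$ be the unit vector at $t$. Jensen's inequality and Lemma~\ref{lem:key} give \eqref{eq:memory}, and hence the claim about fixed $s$.

Now suppose that $\|x^{t+1}-x^t\|\to0$. Let $w=w^{(T)}$ minimize $w|V|w^\top$ over probability vectors on $\{0,\dots,T\}$, and let $\kappa_T>0$ be the minimum. Every row vector $w'\ge0$ supported on this set satisfies $w'|V|w'^\top\ge\kappa_T(w'\one)^2$. Apply this to $w'=w|A||H|$ in \eqref{eq:key} and divide by $\kappa_T$. We obtain
\begin{equation}\label{eq:w1}
\beta\,\E\bigl[(w|A||H|\one)^2\bigr]\le1 .
\end{equation}
We also have $w_s^2V_{ss}\le\kappa_T\le V_{TT}\to0$. Together with \eqref{eq:diag}, this shows that for every fixed $s$,
\begin{equation}\label{eq:w2}
w_s\to0,\qquad\|(w|A|)_s\|\to0\qquad(T\to\infty).
\end{equation}
By \eqref{eq:w1}, $\sum_tw_t\sum_s|G_{ts}|\le\beta^{-1/2}$. By \eqref{eq:w2} the weights move to late stages, which proves the last claim.
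\end{IEEEproof}

\section{Stationary Estimates}\label{sec:stat}

\subsection{Analysis of Stationary Estimates}

\begin{theorem}\label{th:RS}
Let $\varepsilon>0$, and suppose that the canceller of Definition~\ref{def:pic} converges. Then $f$ is continuous, and $x^t\to g(y)$ in $L^2$, where $y=\sE b+\sqrt{\sF}\,z$ and $z$ is standard Gaussian and independent of $b$. For every real $y$, $g(y)$ is the unique solution of
\begin{equation}\label{eq:g}
g=f(y+\sG g).
\end{equation}
The function $g$ is nondecreasing and locally absolutely continuous, and
\begin{equation}\label{eq:RS}
\chi=\E g'(y),\qquad \sE=\frac1{1+\beta\chi},\qquad
\sF=\frac{\sigma_0^2+\beta\E(g(y)-b)^2}{(1+\beta\chi)^2},\qquad \sG=\frac{\beta\chi}{1+\beta\chi}.
\end{equation}
In addition,
\begin{equation}\label{eq:sob}
\beta\,\E g'(y)^2\le1 .
\end{equation}
\qed
\end{theorem}

Equations \eqref{eq:g} and \eqref{eq:RS} are the replica-symmetric equations of \cite[Prop.~5]{MO}. For odd $f$, the limit of $u^t$ has the sign of $y$, so the limiting bit error rate is $\mathcal Q(\sE/\sqrt\sF)$. The theorem also rules out, at every load, convergence with hard or quantized decisions and convergence to a state in which \eqref{eq:g} has several branches.

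\subsection{Derivation of Theorem~\ref{th:RS}}

Let $x$ be the limit of $x^t$, and put $e=x-b$. By \eqref{eq:stein} and \eqref{eq:lip}, the sequences $\zeta^t$, $v^t$, $u^t$ have $L^2$ limits $\zeta^\infty$, $v^\infty$, $u$. We use the weights $w=w^{(T)}$ of \eqref{eq:w1} and \eqref{eq:w2}.

First we identify the reaction term. We have
\[
Px=\lim_T\sum_tw_tPx^t=\lim_T\sum_s(wG)_sv^s .
\]
The coefficients $(wG)_s$ have absolute sum at most $\beta^{-1/2}$, and each of them tends to zero. Along a subsequence their sum tends to some $\chi$, and then $Px=\chi v^\infty$. By \eqref{eq:stein},
\begin{equation}\label{eq:vinf}
(1+\beta\chi)v^\infty=\sigma_0Z+\zeta^\infty\ne0 .
\end{equation}
Define $\sE$ and $\sG$ by \eqref{eq:RS}. The variance of $v^\infty$ is $\sF=\sE^2(\sigma_0^2+\beta\|e\|^2)>0$.

The limit of $(\Gamma e)^t$ lies in the closed span of the $e^s$. By \eqref{eq:stein}, its inner product with $e^s$ is
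\[
\E[x\zeta^s]=\chi\E[v^\infty\zeta^s]=\sG\,\E[ee^s].
\]
This limit is therefore $\sG e$. With $z=v^\infty/\sqrt\sF$ and $y=\sE b+v^\infty$, we obtain
\begin{equation}\label{eq:u}
u=y+\sG x .
\end{equation}

Next we show that $x$ depends regularly on $z$. Since $V_{tt}\to0$, we have $m^t\to x$ and $\zeta_i^t\to0$. By \eqref{eq:vinf}, $z$ lies in the closed span of $Z$ and $\zeta_c$. Write $v_c^s=c_sz+\omega^s$, where the process $\omega$ is independent of $z$. Here $c_s=\E[v^sz]\to\sqrt\sF$.

The averages $\bar m_T=\sum_tw_tm^t$ are functions of $(b,\omega,z)$ that converge to $x$ in $L^2$, and $\partial_z\bar m_T=\sum_s(wA)_sc_s$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
\limsup_T\|\partial_z\bar m_T\|^2\le\sF/\beta .
\]
By weak compactness, $x$ has a weak derivative in $z$, with
\begin{equation}\label{eq:dz}
\|\partial_zx\|^2\le\sF/\beta .
\end{equation}
For almost every $(b,\omega)$, therefore, $x$ has a version $x(y)$ that is locally absolutely continuous in $y$.

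The pair $(u,x)$ is the limit of $(u^t,f(u^t))$, so it lies almost surely in the closure of the graph of $f$. Hence, for almost every $(b,\omega)$, the whole continuous curve
\[
y\mapsto(u(y),x(y)),\qquad u(y)=y+\sG x(y),
\]
lies in that closure. Since $x$ is bounded, $u(y)$ runs from $-\infty$ to $\infty$. If $f$ had a jump at $u_0$, then $x(y)$ would take every value between $f(u_0-)$ and $f(u_0+)$. But the closure of the graph contains at most one point of such a height. So $f$ is continuous, and $x(y)=f(u(y))$.

Put $\varphi(u)=u-\sG f(u)$. Then $\varphi(u(y))=y$ for all $y$. Thus $u(\cdot)$ is an increasing homeomorphism of $\R$ with inverse $\varphi$. It follows that \eqref{eq:g} has the unique solution $g=f\circ\varphi^{-1}$ and that $x=g(y)$. Finally, $\chi\sqrt\sF=\E[xz]=\sqrt\sF\,\E g'(y)$, and \eqref{eq:dz} becomes \eqref{eq:sob}. This proves Theorem~\ref{th:RS}.

\subsection{Stability Analysis for Stationary Estimates}

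The AT instability of \cite[Prop.~6]{MO} is $\beta\sE^2\,\E g'(y)^2>1$. By \eqref{eq:sob}, the left-hand side is at most $\sE^2$ for a convergent dithered canceller. Since $g$ is nonconstant, $\chi>0$ and $\sE^2<1$. So the AT line is not reached. The next theorem describes the obstruction that comes from perturbations of alternating sign.

\begin{theorem}\label{th:stab}
Under the hypotheses of Theorem~\ref{th:RS}, let $f$ have a bounded continuous derivative, and put $D=f'(y+\sG g(y))$. Then there is $a>0$ such that $aD<1$ almost surely and
\begin{equation}\label{eq:pi}
\frac a{1+a}=\beta\,\E\frac D{1-aD},\qquad
\beta(1+a)^2\,\E\Bigl(\frac D{1-aD}\Bigr)^2\le1 .
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
(\beta+2\sqrt\beta)\,\E D\le1 .
\end{equation}
\qed
\end{theorem}

The number $a$ is the Onsager reaction at period two. Formally setting $D=1$ in \eqref{eq:mean} gives the load $(\sqrt2-1)^2$ of the linear canceller.

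\begin{IEEEproof}
We have $f'(u^t)\to D$ in $L^2$. Use \eqref{eq:rho} and $|H|=I+\beta|G||H|$, and induct on the lag $j$. This shows that $\rho_{t,t-j}$ is bounded uniformly in $t$ and converges in $L^2$ to a polynomial $q_j$ in $D$, and that $|H_{t,t-j}|$ converges to a number $a_j$. The limits satisfy $q_1=D$, $a_0=1$ and, for $j\ge1$,
\begin{equation}\label{eq:rec}
q_{j+1}=D\sum_{l=1}^{j-1}a_lq_{j-l},\qquad a_j=\beta\sum_{l=1}^j\E[q_l]\,a_{j-l}.
\end{equation}
Since $|A_{ts}|=\E[\rho_{ts}|\cC]$ and $D$ is $\cC$-measurable, also $|A_{t,t-j}|\to q_j$ in $L^2$.

Put $q=\sum_{j\ge1}q_j$ and $a=\sum_{j\ge1}a_j$. In \eqref{eq:w1}, keep only lags up to $L$ in $|A|$ and in $|H|$. Letting $T\to\infty$ and then $L\to\infty$ gives $\beta(1+a)^2\E q^2\le1$.

The variable $u$ has full support and $f$ is nonconstant, so $\E D>0$. Hence $0<a<\infty$, and $q$ is finite almost surely. Summing \eqref{eq:rec} gives $q=D(1+aq)$ and $a=\beta(1+a)\E q$. This proves $aD<1$ and \eqref{eq:pi}. Jensen's inequality in the first equation of \eqref{eq:pi} gives
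\[
1/\E D\ge\beta+a+\beta/a\ge\beta+2\sqrt\beta .
\]
\end{IEEEproof}

\section{Convergence Threshold of Soft-PIC}\label{sec:thr}

\subsection{Analytical Result}

From now on $f(u)=\tanh(u/\sigma^2)$. Let $p_Y$ be the density of the single-user channel output $Y=b+\sigma_0Z$, and put
\[
p=p_Y(0)=\frac{e^{-1/(2\sigma_0^2)}}{\sqrt{2\pi}\,\sigma_0},\qquad\gamma=2\beta p,\qquad
\Lambda(\theta)=\int_0^1\frac{\theta(1-x^2)}{1-\theta(1-x^2)}\,dx .
\]
The function $\Lambda$ increases from $0$ to $\infty$ on $[0,1)$, and $\Lambda(\sin^2\phi)=2\phi/\sin2\phi-1$. The root of $\Lambda(\theta)=1$ is thus $\theta_c=\sin^2\phi_c\approx0.6595$, where $\phi_c>0$ solves $\phi=\sin2\phi$. Put $c_*=2/\theta_c\approx3.03$.

\begin{theorem}\label{th:threshold}
Fix $\sigma_0>0$, and consider soft-PIC with any $\varepsilon\in(0,1]$.

(i) For $0<c_-<c_*<c_+$ there is $\beta_0>0$ with the following property. For $\beta<\beta_0$, soft-PIC converges if $\sigma^2\ge c_+\beta p$, and does not converge if $\sigma^2\le c_-\beta p$.

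(ii) There is $\beta_1$ with the following property. For $\beta>\beta_1$, soft-PIC converges if $\sigma^2>\beta+2\sqrt\beta$, and does not converge if $\sigma^2\le\beta+2\sqrt\beta-5$.

The constants $\beta_0,\beta_1$ do not depend on $\varepsilon$. Both statements of convergence hold for $\varepsilon=0$ as well. \qed
\end{theorem}

Part (ii) shows how far the threshold can be from the AT line. If $\sigma^2\ge1$, every solution of \eqref{eq:g} and \eqref{eq:RS} with $\chi\ge0$ has $g'\le1/(1-\sG)=1/\sE$. Hence $\beta\sE^2\E g'^2\le\sG<1$. The AT criterion thus reports stability for all $\sigma^2\ge1$, while convergence at high load requires $\sigma^2$ to exceed $\beta$.

\subsection{Derivation of Nonconvergence}

\emph{Low load.} Choose $\theta\in(\theta_c,1)$ with $\theta\le2/c_-$. Suppose that soft-PIC converges along a sequence $\beta\to0$ with $\sigma^2\le\gamma/\theta$. By \eqref{eq:sob}, $\beta\chi\le\sqrt\beta$. So $\sG\to0$, $\sE\to1$ and $\sF\to\sigma_0^2$, and the density $p_\beta$ of $y$ tends uniformly to $p_Y$. Also $g^{-1}(x)=\sigma^2\artanh x-\sG x\to0$ for each $|x|<1$. Therefore
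\[
\chi=\int_{-1}^1p_\beta(g^{-1}(x))\,dx\to2p,\qquad \sG/\gamma\to1 .
\]
Put $\vartheta=\sG/\sigma^2$. Then $\liminf\vartheta\ge\theta$, and $\vartheta\le1$ because $g^{-1}$ is increasing. We have
\[
\beta\E g'^2=\frac\beta\sG\int_{-1}^1\frac{\vartheta(1-x^2)}{1-\vartheta(1-x^2)}\,p_\beta(g^{-1}(x))\,dx .
\]
By Fatou's lemma, the lower limit is at least $\Lambda(\theta)>1$. This contradicts \eqref{eq:sob}.

\emph{High load.} Suppose that soft-PIC converges and that $\beta>\sigma_0^2/2$. Put $\tau=\sigma_0^2+\beta\|e\|^2\le\sigma_0^2+4\beta$ and $\beta_+=\beta+2\sqrt\beta$. Since $u=\sigma^2\artanh x$, \eqref{eq:u} gives
\[
\sigma^2\|x\|^2\le\E[xu]=\sE\,\E[bx]+\sG\|x\|^2+\frac{\chi\tau}{(1+\beta\chi)^2}\le1+\frac\tau{4\beta}<\frac52 .
\]
Inequality \eqref{eq:mean} reads $\beta_+(1-\|x\|^2)\le\sigma^2$. Hence $\sigma^2(\beta_+-\sigma^2)<5\beta_+/2$, which forces $\sigma^2>\beta_+-5$ or $\sigma^2<5$.

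Suppose that the second case occurs along a sequence $\beta\to\infty$. The variable $x$ has the sign of $y=\sE(b+\sqrt\tau z)$. Hence $\|e\|^2\ge\mathcal Q(\tau^{-1/2})\ge\mathcal Q(1/\sigma_0)$, and so $\tau\to\infty$. Also $\|x-\sgn y\|^2\le1-\|x\|^2\le5/\beta$. It follows that $\E[xz]\to\E|z|$. Then $\sG=\beta\E[xz]/\sqrt\tau\to\infty$, which contradicts $\sG<1$. Together with \eqref{eq:lip}, this proves (ii).

\subsection{Derivation of Convergence at Low Load}\label{sec:conv}

Let $\varepsilon\in[0,1]$ and $\theta_0=2/c_+$, and fix $\theta_1\in(\theta_0,\theta_c)$. By \eqref{eq:lip} we may assume
\begin{equation}\label{eq:range}
\gamma/\theta_0\le\sigma^2\le\beta+2\sqrt\beta .
\end{equation}
We take a small $\delta>0$ and $\beta\le\delta^4$. Constants in $O(\cdot)$ depend only on $\sigma_0,\theta_0,\theta_1$. With $\hat k=H\one$ and $\eta=H\zeta$, the single-user process is
\begin{equation}\label{eq:Y}
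u^t=\hat k_tY+\eta^t+(\Gamma x)^t ,
\end{equation}
and $Y$ is independent of $(\xi,\zeta)$.

For $0<c<\sigma^2$, let $g_c(y)$ solve $g=f(y+cg)$. Its derivative is $g_c'=(1-g_c^2)/[\sigma^2-c(1-g_c^2)]$, so that
\begin{equation}\label{eq:gint}
\int g_c'=2,\qquad\int g_c'^2=\frac2c\,\Lambda(c/\sigma^2).
\end{equation}
The main estimate is that the memory decays exponentially in the lag, uniformly over all stages.

\begin{lemma}\label{lem:decay}
Assume \eqref{eq:range}, let $\delta$ be sufficiently small, and let $\beta\le\delta^4$. With $\lambda=1+\delta^2$, for every $t\ge1$,
\begin{equation}\label{eq:decay}
\Bigl|\sum_sG_{ts}-2p\Bigr|\le\delta,\qquad\sum_s\bigl(\lambda^{t-s}|G_{ts}|-G_{ts}\bigr)\le\delta .
\end{equation}
Consequently,
\begin{equation}\label{eq:Gam}
\sum_s\Gamma_{ts}=\gamma+O(\beta\delta),\quad
\sum_s\bigl(\lambda^{t-s}|\Gamma_{ts}|-\Gamma_{ts}\bigr)\le\beta\delta+O(\beta^2),\quad
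\hat k_t=1+O(\beta),\quad\|\eta^t\|=O(\sqrt\beta).
\end{equation}
\qed
\end{lemma}

The derivation is given in Appendices~\ref{app:rearr} and~\ref{app:decay}. We now fix $\beta$, and write $o(1)$ for terms that vanish as $s,t\to\infty$.

\emph{Reduction to period two.} Following \cite{MW}, put $\Psi(x)=\sigma^2\int_0^x\artanh$ and
\[
L(\bm x,\bm x')=\sum_k[\Psi(x_k)+\Psi(x_k')]-\bm h^\top(\bm x+\bm x')+\bm x^\top(\bm W-\bm I)\bm x'
\]
for $\bm x,\bm x'\in[-1,1]^K$. This function is symmetric and $\sigma^2$-strongly convex in each argument, and $\bm x^{t+2}$ minimizes $L(\cdot,\bm x^{t+1})$. So $L(\bm x^t,\bm x^{t+1})$ decreases at stage $t$ by at least $(\sigma^2/2)\sum_k(x_k^{t+2}-x_k^t)^2$. With probability tending to one, $\sup|L|/K$ is bounded by a constant. Lemma~\ref{lem:dmft} gives $\sum_t\|x^{t+2}-x^t\|^2<\infty$.

By Lemma~\ref{lem:sign}, the entries of $\Gamma$ at even lags are nonpositive. By \eqref{eq:Gam}, their total in a row is $O(\beta\delta)$, and the total beyond any lag decays exponentially in that lag. At each fixed odd lag $j$, $\|x^{t-j}-x^{t+1}\|\to0$. Therefore
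\begin{equation}\label{eq:X}
X^t:=u^t-\gamma x^{t+1}=\hat k_tY+\eta^t+O(\beta\delta)+o(1),\qquad x^{t+1}=g_\gamma(X^t),
\end{equation}
where the $O$ term is bounded pointwise and the $o$ term vanishes in $L^2$.

\emph{Difference quotients.} Put
\[
d=x^{t+1}-x^{s+1},\qquad Q=\int_0^1g_\gamma'\bigl(\alpha X^t+(1-\alpha)X^s\bigr)\,d\alpha .
\]
Then $0<Q=O(1/\beta)$ and $d=Q\,(X^t-X^s)$. Hence
\begin{equation}\label{eq:dQ}
\E[d(u^t-u^s)]=\E[d^2/Q]+\gamma\|d\|^2 .
\end{equation}
Let $\nu$ be either the constant $1$ or a variable of unit variance in the closed span of $\zeta$. Uniformly in $\nu$,
\begin{equation}\label{eq:Qmom}
\E[Q\nu^2]\le2p+O(\delta)+o(1),\qquad\beta\E[Q^2\nu^2]\le\Lambda(\theta_0)+O(\delta)+o(1).
\end{equation}
To see this, note that $|(\log g_\gamma')'|=O(1/\beta)$. The $O(\beta\delta)$ term in \eqref{eq:X} therefore changes $g_\gamma'$ by a factor $1+O(\delta)$. The $o(1)$ term contributes $o(1)$, since $g_\gamma'$ is bounded and Lipschitz and $\E\nu^4\le3$. By Jensen's inequality in $\alpha$, it remains to bound, for $j=1,2$,
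\[
\E[\nu^2g_\gamma'(\bar kY+\bar\eta)^j]=\frac1{\bar k}\,\E\Bigl[\nu^2\int g_\gamma'(y)^j\,p_Y\Bigl(\frac{y-\bar\eta}{\bar k}\Bigr)dy\Bigr].
\]
Here $\bar k=1+O(\beta)$, and $\bar\eta$ is Gaussian with variance $O(\beta)$. The density $p_Y$ is Lipschitz, $\int|y|g_\gamma'=O(\sigma^2)=O(\sqrt\beta)$, and $\beta g_\gamma'=O(1)$. So replacing $p_Y$ by $p$ costs $O(\beta^{3/2-j})$. Now \eqref{eq:gint} gives \eqref{eq:Qmom}.

\emph{Contraction.} Let $P_0$ be the projection onto the closed span of $\zeta$. Put
\[
\gamma'=(1+\sqrt\delta)\gamma,\qquad\mathcal K(d)=\gamma'\|d\|^2+\frac\beta{\gamma'}\|P_0d\|^2+\beta\|Pd\|^2 .
\]
By \eqref{eq:J} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:JK}
2|J(d,d')|\le\mathcal K(d)+\mathcal K(d').
\end{equation}
Let $\tilde Q=Q/(1-\sqrt\delta\gamma Q)=Q+\sqrt\delta\gamma Q^2(1+O(\sqrt\delta))$. The right-hand side of \eqref{eq:dQ} equals $\E[d^2/\tilde Q]+\gamma'\|d\|^2$.

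For any standard Gaussian $\nu$, the Cauchy--Schwarz inequality gives $(\E[d\nu])^2\le\E[\tilde Q\nu^2]\,\E[d^2/\tilde Q]$. For $\nu$ in the range of $P_0$, \eqref{eq:Qmom} gives
\[
\frac\beta{\gamma'}\E[\tilde Q\nu^2]\le1-(1-\Lambda(\theta_0))\sqrt\delta+O(\delta)+o(1).
\]
For $\nu$ in the range of $P$, it gives $\beta\E[\tilde Q\nu^2]\le\sqrt3\,\beta\|\tilde Q\|=O(\sqrt\beta)+o(1)$.

Recall that $\Lambda(\theta_0)<1$ and that $\tilde Q$ is bounded. If $\delta$ is small, there is thus $\kappa>0$ such that, for all large $s$ and $t$,
\begin{equation}\label{eq:coer}
\mathcal K(d)+\kappa\|d\|^2\le\E[d(u^t-u^s)] .
\end{equation}
Put $d_j=x^{t+j}-x^{s+j}$. Add \eqref{eq:coer} for the pairs $(t,s)$ and $(t+1,s+1)$. The form $J$ is symmetric and bounded, and $\|d_2-d_0\|\to0$. Hence
\[
\mathcal K(d_1)+\mathcal K(d_2)+\kappa\|d_1\|^2\le J(d_0,d_1)+J(d_1,d_2)=2J(d_1,d_2)+o(1).
\]
By \eqref{eq:JK}, $\|d_1\|\to0$. So $(x^t)$ is a Cauchy sequence, which completes the derivation of Theorem~\ref{th:threshold}.

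\section{Conclusion}\label{sec:concl}

For a parallel canceller with a bounded monotone transfer function and a dithered start, convergence alone implies weak long-term memory and the replica-symmetric equations. The AT condition is necessary for convergence but does not mark its boundary. For soft-PIC, the necessary conditions found here give the asymptotic threshold at low load and at high load.

Three questions are left open. First, our necessary conditions require a dithered start, and we have not proved them for $\varepsilon=0$. Second, we have not determined the threshold at intermediate loads. Third, when soft-PIC does not converge it still satisfies $\|x^{t+2}-x^t\|\to0$, so it either keeps oscillating with period two or drifts ever more slowly without a limit. The simulations of \cite{MO} show oscillation, but we have not excluded drift.

\appendices

\section{Derivation of Lemma~\ref{lem:dmft}}\label{app:dmft}

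Write $\bm r^t=\sigma_0\bm n-\bm S(\bm x^t-\bm b)$ and $\bm u^t=\bm x^t+\bm S^\top\bm r^t$. For smooth $f$, the cited state evolution replaces a coordinate of $\bm r^t$ by
\[
r^t=\sigma_0n+\zeta'^t-\beta(Gr)^t ,
\]
where $\zeta'$ has the law of $\zeta$ and is independent of $n$. Thus $r=H(\sigma_0n\one+\zeta')$. It replaces a coordinate of $\bm S^\top\bm r^t$ by $v^t-(He)^t$, where $v$ is centered Gaussian with the covariance of $r$. This is Definition~\ref{def:su}.

For general $f$, let $f_j$ be its mollification at scale $1/j$, and mark the corresponding quantities by $j$. Fix $\delta>0$. The function $f$ has finitely many jumps of size at least $\delta$. If $u'$ lies outside a fixed neighborhood of these, then
\begin{equation}\label{eq:moll}
|f_j(u')-f(u)|\le2\delta\qquad\text{for large $j$ and small }|u-u'| .
\end{equation}

We first show by induction that the single-user processes converge as $j\to\infty$. Suppose that the responses and the variables $x_j^s$ converge up to stage $t$. Couple the Gaussian variables through the Cholesky factors of their covariances, whose limit is nonsingular. Then $u_j^t\to u^t$ in probability. Since $u^t$ has a density, \eqref{eq:moll} gives $x_j^{t+1}\to x^{t+1}$ in $L^2$. The next row of the response also converges, because it equals $\E[x^{t+1}\Sigma^{-1}v]$, where $v=(v^0,\dots,v^t)^\top$ has covariance $\Sigma$.

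For the finite system, take $K\to\infty$ and then $j\to\infty$. Suppose that the mean square distance between $\bm x^t$ and $\bm x_j^t$ vanishes in this limit. The same then holds for $\bm u^t$ and $\bm u_j^t$, because the operator norm of $\bm W$ is bounded with probability tending to one. The empirical law of $\bm u_j^t$ tends to the law of $u^t$, which has no atoms. So \eqref{eq:moll} applies to all but an arbitrarily small fraction of users. Since $f$ is bounded, the distance at stage $t+1$ vanishes as well.

\section{A Rearrangement Inequality}\label{app:rearr}

The following lemma says that the sensitivity to the reaction term is largest when all past decisions switch at the same value of the channel output.

\begin{lemma}\label{lem:rearr}
Let $f(u)=\tanh(u/\sigma^2)$ and $0<c<\sigma^2$. Let $R$ and $\mu$ be nonnegative, strictly lower triangular matrices with row sums at most $c$ and $1$, respectively. Let $x^0$ be constant and $x^{t+1}(y)=f(u^t(y))$, where each $u^t$ is a $C^1$ bijection of $\R$. Writing a dot for $d/dy$, suppose that
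\[
\dot u^t=\ell_t+(R\dot x)^t,\qquad 0<\ell_t(y)\le\ell .
\]
Define $B^0=0$ and
\begin{equation}\label{eq:B}
B^{t+1}=f'(u^t)\bigl[\ell_t\,(\mu\dot x)^t+(RB)^t\bigr].
\end{equation}
Then $\int B^t\,dy\le\ell\int g_c'^2\,dy$ for every $t$. \qed
\end{lemma}

\begin{IEEEproof}
By rescaling $y$ we may take $\ell=1$. Write $g=g_c$. Let $\mathcal F$ be the class of convex nondecreasing functions $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$.

Let $\psi,\psi_*\ge0$ be integrable, with $\psi_*$ even and nonincreasing on $[0,\infty)$. Write $\psi\prec\psi_*$ if $\int_E\psi\le\int_{-|E|/2}^{|E|/2}\psi_*$ for every set $E$ of finite measure $|E|$. By the Hardy--Littlewood--P\'olya theorem \cite{Chong}, this holds if and only if $\int\Phi(\psi)\le\int\Phi(\psi_*)$ for all $\Phi\in\mathcal F$.

We first show that $\dot x^t\prec g'$. This is trivial for $t=0$. If it holds up to $t$, then $|u^t(E)|\le|E|+2c\,g(|E|/2)$. Hence
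\[
\int_E\dot x^{t+1}=\int_{u^t(E)}f'\le2f\bigl(|E|/2+c\,g(|E|/2)\bigr)=2g(|E|/2),
\]
which is the claim for $t+1$. It follows that $(\mu\dot x)^t\prec g'$.

Put $r^0=0$ and $r^t=B^t/\dot x^t$ for $t\ge1$. We show by induction that
\begin{equation}\label{eq:ind}
\int\Phi(r^t)\,\dot x^t\,dy\le\int\Phi(g')\,g'\,dy\qquad\text{for all }\Phi\in\mathcal F .
\end{equation}
By \eqref{eq:B}, $r^{t+1}$ is a convex combination of $(\mu\dot x)^t$ and the $r^s$, with weights $\ell_t/\dot u^t$ and $R_{ts}\dot x^s/\dot u^t$. Jensen's inequality and the induction hypothesis give
\[
\int\Phi(r^{t+1})\,\dot u^t\,dy\le\int\Phi(g')(1+cg')\,dy=\int\Phi(r_*(u))\,du,\qquad r_*=\frac{f'}{1-cf'} .
\]
Regard $r^{t+1}$ as a function of $u=u^t(y)$. The class $\mathcal F$ is closed under composition, so the last inequality implies $\Phi(r^{t+1})\prec\Phi(r_*)$. Since $f'$ is a positive mixture of indicators of centered intervals,
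\[
\int\Phi(r^{t+1})f'\,du\le\int\Phi(r_*)f'\,du .
\]
This is \eqref{eq:ind} at $t+1$. Taking $\Phi$ to be the identity proves the lemma.
\end{IEEEproof}

\section{Derivation of Lemma~\ref{lem:decay}}\label{app:decay}

Write $M^\lambda_{ts}=\lambda^{t-s}|M_{ts}|$. The largest row sum of $M^\lambda$ is a submultiplicative norm on lower triangular matrices.

Suppose that \eqref{eq:decay} holds for $1\le t\le T$; row $0$ of $G$ is zero. In rows up to $T$, the norm of $G$ is then at most $2p+2\delta$, and the norm of $\Gamma-\beta G$ is $O(\beta^2)$. This gives \eqref{eq:Gam} for $1\le t\le T$, and its last three relations also hold for $t=0$. For small $\delta$ it also gives
\[
\sum_s\Gamma^\lambda_{ts}\le c:=\gamma+3\beta\delta\le\theta_1\sigma^2 .
\]
We prove \eqref{eq:decay} for $T+1$. Below, $t\le T$.

Regard \eqref{eq:Y} as a function of $Y$ for fixed $(\xi,\zeta)$, and write a dot for $\partial/\partial Y$. Put $D_t=f'(u^t)$ and $q^t=\sum_s\lambda^{t-s}\rho_{ts}$. By \eqref{eq:Y} and \eqref{eq:rho},
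\begin{equation}\label{eq:two}
\dot x^{t+1}=D_t[\hat k_t+(\Gamma\dot x)^t],\qquad q^{t+1}=\lambda D_t[1+(\Gamma^\lambda q)^t].
\end{equation}
We have $D_t\le\sigma^{-2}=O(1/\beta)$, and $\lambda c/\sigma^2\le\lambda\theta_1$ is bounded away from $1$. Hence $|\dot x^{t+1}|$ and $q^{t+1}$ are $O(1/\beta)$, and then $q^{t+1}=O(D_t)$.

Let $R$ be the entrywise positive part of $\Gamma$. By \eqref{eq:Gam}, the nonnegative matrices $R-\Gamma$ and $\Gamma^\lambda-R$ have row sums $O(\beta\delta)$. Thus
\[
\dot u^t=\ell_t+(R\dot x)^t,\qquad\ell_t=1+O(\delta).
\]
By induction on $t$, $\dot u^t\ge1/2$ and $\dot x^{t+1}\ge D_t/2$. In particular, $x^{t+1}$ increases from $-1$ to $1$ as a function of $Y$.

By \eqref{eq:Y}, $|Y|\le2(|u^t|+|\eta^t|+c)$. Also $\int|u^t|\,\dot x^{t+1}dY=\sigma^2\int_{-1}^1|\artanh|=O(\sqrt\beta)$. Since $p_Y$ is Lipschitz,
\begin{equation}\label{eq:flat}
\E\int\dot x^{t+1}\,|p_Y(Y)-p|\,dY=O(\sqrt\beta),
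\end{equation}
where the expectation is over $(\xi,\zeta)$. Therefore $\E\dot x^{T+1}=2p+O(\sqrt\beta)$ and $\E q^{T+1}=O(1)$. As $\E\dot x^{T+1}=\sum_sG_{T+1,s}\hat k_s$, we obtain
\begin{equation}\label{eq:sum}
\sum_sG_{T+1,s}=\E\dot x^{T+1}+O(\beta)=2p+O(\delta^2).
\end{equation}
This proves the first inequality of \eqref{eq:decay}.

For the second, put $\Delta^t=q^t-\dot x^t$. Subtracting the equations in \eqref{eq:two} gives
\[
\Delta^{t+1}=D_t\bigl[O(\delta^2)+(\Gamma^\lambda\Delta)^t+((\Gamma^\lambda-\Gamma)\dot x)^t\bigr].
\]
The last term in the bracket is $O(\delta)$, so $|\Delta^{t+1}|=O(\delta/\beta)$. We may thus replace $\Gamma^\lambda\Delta$ by $R\Delta$ at a cost $O(\delta^2)$.

By \eqref{eq:Gam}, $\Gamma^\lambda-\Gamma=(\beta\delta+O(\beta^2))\mu$ for a nonnegative matrix $\mu$ with row sums at most $1$. Since $\ell_t=1+O(\delta)$, it follows that
\[
\Delta^{t+1}\le D_t\bigl[O(\delta^2)\,\ell_t+\beta\delta\,\ell_t(\mu\dot x)^t+(R\Delta)^t\bigr].
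\]
As $R\ge0$, induction gives $\Delta^{T+1}\le O(\delta^2)\dot x^{T+1}+\beta\delta B^{T+1}$, with $B$ defined by \eqref{eq:B}. The same comparison gives $0\le B^{T+1}\le O(1/\beta)\,\dot x^{T+1}$.

Now \eqref{eq:flat}, Lemma~\ref{lem:rearr} and \eqref{eq:gint} yield
\[
\beta\E B^{T+1}\le(1+O(\delta))\,\frac{2\beta p}c\,\Lambda(c/\sigma^2)+O(\sqrt\beta)\le\Lambda(\theta_1)+O(\delta).
\]
With \eqref{eq:sum}, we conclude that
\[
\sum_s\bigl(G^\lambda_{T+1,s}-G_{T+1,s}\bigr)=\E\Delta^{T+1}+O(\beta)\le\delta\Lambda(\theta_1)+O(\delta^2).
\]
Since $\Lambda(\theta_1)<1$ and no constant depends on $T$, this is at most $\delta$ for small $\delta$. The induction is complete.

\end{document}
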